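\documentclass[a4paper,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Id}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A sharp spectral-gap threshold for the measurement-driven quantum $k$-SAT solver:\\
Worst-case runtime at Sch\"oning's bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The measurement-driven quantum SAT solver of Benjamin, Zhao and Fitzsimons stores truth values in qubit states of overlap $\cos\theta$ and checks clauses by projective measurements. Schreiber, Kramer, Nietner and Eisert bounded its runtime in terms of the spectral gap of an associated Hamiltonian and asked how this gap scales. We locate the exact angle at which the worst-case gap closes for $k$-SAT, for every fixed $k\geq3$. If $\cos\theta<1/(k-1)$, the gap is at least a positive constant, however many variables and clauses there are. At $\cos\theta=1/(k-1)$ it is $\Omega(1/n)$ for $n$ variables. If $\cos\theta>1/(k-1)$, it is exponentially small on an infinite family of satisfiable formulas. It follows that the solver, run with ideal operations at the critical angle, finds a solution of any satisfiable instance with high probability in time $\poly(n)(2-2/k)^{n/q}$. Here $q=1$ without amplitude amplification and $q=2$ with it. This matches Sch\"oning's bound and its quadratic speed-up, whereas the previous guarantee for the solver was $2^{n/q}$. A modified initial state lowers the base slightly further. For $2$-SAT, an angle depending on $n$ gives runtime $n^{\mathcal O(\log n)}$. No complexity-theoretic hypothesis is used.
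\end{abstract}

\maketitle

\section{Introduction}

Most quantum algorithms for $k$-SAT with a worst-case guarantee accelerate a classical procedure, and it is the classical procedure that exploits the shortness of the clauses. The solver of Benjamin, Zhao and Fitzsimons~\cite{BZF} is an exception. It encodes the two truth values in states with overlap $\cos\theta$, measures one projector per clause over many cycles, and restarts whenever a measurement reports a violation.

Schreiber, Kramer, Nietner and Eisert~\cite{SKNE} gave a worst-case analysis of this solver. Up to polynomial factors, their main theorem bounds the runtime at a fixed angle by
\begin{equation}\label{eq:old}
\frac1\Delta\left(\frac{2}{1+\cos\theta}\right)^{n/q}.
\end{equation}
Here $\Delta$ bounds the spectral gap of the sum of the clause projectors from below, $q=1$ refers to the plain solver, and $q=2$ to its amplitude-amplified version. The available estimate was $\Delta\geq\sin^{2k}(\theta)\tan^{2n}(\theta/2)$~\cite{BZF,SKNE}. With it, Eq.~\eqref{eq:old} is smallest at $\theta=\pi/2$, where it equals $2^{n/q}$, the cost of exhaustive search or Grover search. Ref.~\cite{SKNE} therefore asks for a bound $\Delta=\Omega(\beta^{-n})$ with a non-trivial base $\beta(\theta,k)$, and whether some angle beats Grover search.

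We answer both questions. For fixed $k\geq3$, the worst-case gap undergoes a transition at
\begin{equation}\label{eq:critical}
\theta_k=\arccos\frac1{k-1}.
\end{equation}
Above this angle, every $k$-SAT instance has a gap of at least a constant times $1-(k-1)\cos\theta$, and this order is optimal. No bound on the number of occurrences of a variable is needed. At $\theta_k$ the gap is $\Omega(1/n)$. Below $\theta_k$ it can be exponentially small, but it is always $\Omega(\beta^{-n}/n)$ with $\beta=(1-2/k)\cot^2(\theta/2)$. These statements are Theorems~\ref{thm:gap} and~\ref{thm:sharp}.

On the algorithmic side, Theorem~\ref{thm:runtime} replaces the factor $1/\Delta$ in Eq.~\eqref{eq:old} by a polynomial for all $\theta\geq\theta_k$. At the critical angle, the runtime on satisfiable instances becomes $\poly(n)(2-2/k)^{n/q}$. For $3$-SAT the critical angle is $\pi/3$. The guarantee drops from $2^n$ to $(4/3)^n$ for the plain solver, and from about $1.414^n$ to $1.155^n$ with amplitude amplification. With a modified initial state, an angle slightly below $\theta_k$ gives a strictly smaller base. Finally, Ref.~\cite{SKNE} leaves open whether the solver needs exponential time on $2$-SAT. Theorem~\ref{thm:2sat} shows that quasi-polynomial time suffices if the angle is chosen as a function of $n$.

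These results concern this solver and its Hamiltonian. Other algorithms for $k$-SAT have better worst-case bounds, and we claim no advantage over them.

\section{Background}

\subsection{Formulas and partial assignments}
A formula $\phi$ on $n$ variables is a conjunction of $m\geq1$ distinct clauses $c_1,\dots,c_m$. Each clause is a non-empty disjunction of literals on distinct variables, and we write $v\in c_i$ if the variable $v$ occurs in $c_i$. In a \emph{$k$-CNF}, every clause has at most $k$ literals, so $m=\mathcal O(n^k)$ for fixed $k$. A \emph{partial assignment} is a string $\sigma\in\{0,1,*\}^n$. The variable $v$ is \emph{open} in $\sigma$ if $\sigma_v=*$, and \emph{fixed} otherwise. We say that $\sigma$ \emph{violates} a clause if it fixes all literals of the clause to false.

\subsection{Classical and quantum SAT solvers}
Sch\"oning's random walk solves $k$-SAT in time $\poly(n)(2-2/k)^n$~\cite{Schoening}. Amplitude amplification~\cite{BHMT} halves the exponent~\cite{Ambainis}. Hofmeister, Sch\"oning, Schuler and Watanabe~\cite{HSSW} lowered the base for $3$-SAT to about $1.330$ by adapting the initial distribution to a maximal family of disjoint clauses. We borrow this idea for the second part of Theorem~\ref{thm:runtime}. The PPSZ algorithm achieves a base of about $1.307$~\cite{PPSZ,JiangCai}. Two preprints from October 2026 give classical $2^{o(n)}$ algorithms for $3$-SAT, contradicting the exponential time hypothesis (ETH)~\cite{ETH1,ETH2}.

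\subsection{Related works}
Variants of the solver in which the angle changes over time are studied in Refs.~\cite{BZF,ZLW,Mamichev}. The most recent of these obtains a runtime proportional to $\Delta^{-1/2}$ and leaves the size of $\Delta$ open. Ref.~\cite{SKNE} argues from the ETH that the gap has to close exponentially fast. That argument concerns small angles. Theorem~\ref{thm:sharp} proves exponential closing for all $\theta<\theta_k$ without the hypothesis.

The number $1/(k-1)$ is familiar from the Ising model. Mossel and Sly~\cite{MS} proved that Glauber dynamics with ferromagnetic coupling $J$ mixes rapidly on all graphs of maximum degree $k$ when $(k-1)\tanh J<1$. Beyond this point, it mixes slowly on random regular graphs~\cite{GM,CHK}. We use the slow-mixing result for our upper bound on the gap, through the correspondence between deformed parity checks and Ising models known from Ref.~\cite{CC}.

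Our lower bound uses three established tools. These are unambiguous state discrimination~\cite{USD}, the method of proving a gap by squaring a Hamiltonian~\cite{Knabe}, and a tensorization step in the manner of the Efron--Stein inequality~\cite{ES}. The open variables below play a role similar to that of open edges in the random-cluster representation~\cite{EdSo}. To our knowledge, the auxiliary Hamiltonian of Section~\ref{sec:aux} and its analysis are new.

\section{Spectral gap and runtime of the solver}

\subsection{The rotated Hamiltonian}
It is useful to give each variable its own angle $\theta_v\in(0,\pi/2]$. We set
\begin{equation}
\rho_v=\tan^2\frac{\theta_v}2,\qquad
\xi_v=\frac{1-\rho_v}{2}=\frac{\cos\theta_v}{1+\cos\theta_v},
\end{equation}
and drop the index when all angles agree or only one qubit is involved. For $j\in\{0,1\}$, define
\begin{equation}
\ket{\Theta_j}=\frac{\ket++(-1)^j\sqrt\rho\ket-}{\sqrt{1+\rho}},\qquad
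\ket{u_j}=\frac{\sqrt\rho\ket++(-1)^j\ket-}{\sqrt{1+\rho}}.
\end{equation}
Then $\braket{\Theta_0|\Theta_1}=\cos\theta$ and $\braket{u_j|\Theta_{1-j}}=0$. An assignment $x$ is encoded as $\ket{\Theta_x}=\bigotimes_v\ket{\Theta_{x_v}}$. Let $j(i,v)$ be the value of $v$ that makes its literal in $c_i$ false. The projectors and the Hamiltonian of Refs.~\cite{BZF,SKNE} are
\begin{equation}
P_i=\bigotimes_{v\in c_i}\proj{u_{j(i,v)}}_v,\qquad H=\sum_{i=1}^mP_i ,
\end{equation}
with identities on the remaining qubits. The vectors $\ket{\Theta_x}$ form a basis, and $P_i$ annihilates a vector exactly when its expansion in this basis contains no $x$ violating $c_i$. Hence $\ker H$ is spanned by the encoded solutions. We write $\Pi$ for the projector onto $\ker H$ and $\Delta(H)$ for the smallest non-zero eigenvalue of $H$.

\subsection{Overview of the algorithm}
The solver uses a common angle $\theta$. A \emph{clause check} is the measurement $\{\Id-P_i,P_i\}$, and it is \emph{passed} on the first outcome. The state preparation is that of Refs.~\cite{BZF,SKNE}. It starts from $\ket{\psi_0}=\ket+^{\otimes n}$ and attempts to pass $r$ cycles of all $m$ checks. For $q=1$, a failed check triggers a restart. For $q=2$, the outcomes are recorded coherently and the event that all checks pass is amplitude-amplified. Time is the number of clause checks, and all operations are assumed ideal.

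For the readout, we replace the routines of Ref.~\cite{SKNE} by a measurement that also drives our analysis. On each qubit, put
\begin{equation}
\ket{e_0}=\sqrt{\tfrac{1+\rho}2}\ket{u_0},\qquad
\ket{e_1}=\sqrt{\tfrac{1+\rho}2}\ket{u_1},\qquad
\ket{e_*}=\sqrt{1-\rho}\ket+ .
\end{equation}
One checks directly that
\begin{equation}\label{eq:povm}
\proj{e_0}+\proj{e_1}+\proj{e_*}=\Id,\qquad
\sqrt\xi\,(\ket{e_0}+\ket{e_1})=\sqrt\rho\ket{e_*}.
\end{equation}
This is the measurement that discriminates $\ket{\Theta_0}$ from $\ket{\Theta_1}$ unambiguously, with $*$ as the inconclusive outcome. Applied to all qubits of a unit vector $\ket\psi$, it returns the partial assignment $\sigma$ with probability $|\psi(\sigma)|^2$, where
\begin{equation}
\psi(\sigma)=\braket{e_\sigma|\psi},\qquad \ket{e_\sigma}=\bigotimes_v\ket{e_{\sigma_v}} .
\end{equation}
We write $\E_\psi$ and $\Pr_\psi$ for expectations and probabilities under this distribution.

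In each \emph{round}, the solver prepares a state, measures it in this way, and substitutes the fixed values into the formula. It stops when no clause remains and sets the remaining variables arbitrarily.

\subsection{Structure of the analysis}
We say that the angles have \emph{margin} $\epsilon\geq0$ if
\begin{equation}\label{eq:margin}
\sum_{v\in c_i}\xi_v\leq1-\epsilon\qquad\text{for every clause }c_i.
\end{equation}
For a $k$-CNF, a common angle $\theta\geq\theta_k$ has margin
\begin{equation}\label{eq:eps}
\epsilon=1-k\xi=\frac{1-(k-1)\cos\theta}{1+\cos\theta}.
\end{equation}
We show in three steps that a positive margin implies a gap.
\begin{enumerate}
\item \textbf{Conflict trees.} To each outcome $\sigma$ we assign the size $a(\sigma)$ of a smallest tree of clauses along which unit propagation reaches a contradiction (Section~\ref{sec:trees}).
\item \textbf{An auxiliary Hamiltonian.} The operator that charges energy $1/a(\sigma)$ to the outcome $\sigma$ has gap at least $\epsilon$ (Section~\ref{sec:aux}).
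\item \textbf{Comparison.} A state that often produces a small conflict tree also often violates a clause outright. This transfers the gap to $H$ (Section~\ref{sec:compare}).
\end{enumerate}

\subsection{Conflict trees}\label{sec:trees}

\begin{definition}[Conflict tree]
A conflict tree for a partial assignment $\sigma$ is a finite non-empty tree, with nodes labelled by clauses of $\phi$ and edges labelled by variables, such that the following hold.
\begin{enumerate}
\item In the clause at each node, every literal on a fixed variable is false under $\sigma$.
\item The edges at each node have distinct labels, and these are exactly the open variables of its clause.
\item The variable on each edge occurs with opposite signs in the clauses at its two ends.
\end{enumerate}
The same clause or variable may appear in several places in the tree.
\end{definition}

Let $a(\sigma)$ be the least number of nodes of a conflict tree for $\sigma$, with $a(\sigma)=\infty$ if there is none. Thus $a(\sigma)=1$ exactly when $\sigma$ violates a clause. Whenever $a(\sigma)<\infty$, choose one smallest tree $T(\sigma)$. For fixed $v$, let $d_v(\sigma)$ be the number of nodes of $T(\sigma)$ whose clause contains $v$. For open $v$, let $d_v(\sigma)$ be the number of edges labelled $v$. If $a(\sigma)=\infty$, set all $d_v(\sigma)=0$. Deleting an edge $e$ of a tree leaves two components, and $s_e$ denotes the number of nodes in the smaller one.

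\begin{lemma}[Counting literals]\label{lem:count}
If the angles have margin $\epsilon$ and $a(\sigma)<\infty$, then
\begin{equation}
\sum_{v\text{ fixed}}\xi_vd_v(\sigma)-\sum_{v\text{ open}}\rho_vd_v(\sigma)\leq1-\epsilon\,a(\sigma).
\end{equation}
\end{lemma}
\begin{proof}
Summing Eq.~\eqref{eq:margin} over the nodes gives
$\sum_{\text{fixed}}\xi_vd_v+\sum_{\text{open}}2\xi_vd_v\leq(1-\epsilon)a$.
The tree has $\sum_{\text{open}}d_v=a-1$ edges. Subtract this identity and use $1-2\xi_v=\rho_v$.
\end{proof}

A \emph{triple at $v$} consists of three partial assignments $\sigma^0,\sigma^1,\sigma^*$ that agree outside $v$ and take the values $0,1,*$ at $v$. For a given triple and $j\in\{0,1,*\}$, we abbreviate $a_j=a(\sigma^j)$, $T_j=T(\sigma^j)$, $d_j=d_v(\sigma^j)$ and $\psi_j=\psi(\sigma^j)$. By Eq.~\eqref{eq:povm}, every state satisfies
\begin{equation}\label{eq:triple}
\sqrt{\xi_v}\,(\psi_0+\psi_1)=\sqrt{\rho_v}\,\psi_* .
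\end{equation}

\begin{lemma}[Gluing and cutting]\label{lem:cut}
Every triple at $v$ has the following properties.
\begin{enumerate}
\item[(i)] If $d_1=1$ and $d_0\geq1$, then $a_*\leq a_0+d_0a_1$. The same holds with $0$ and $1$ exchanged.
\item[(ii)] If $d_*\geq1$, all edges $e$ of $T_*$ labelled $v$ have the same value $s_e=s$. After possibly exchanging $0$ and $1$,
\begin{equation}\label{eq:cut}
a_0\leq a_*-d_*s,\qquad a_1\leq s,\qquad d_0\geq d_*,\qquad d_1\geq1 .
\end{equation}
\item[(iii)] For $j\in\{0,1\}$ we have $a_j\leq a_*$, with equality if $d_j=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The variable $v$ occurs only positively in $T_0$ and only negatively in $T_1$. For each node of $T_0$ containing $v$, take a fresh copy of $T_1$. Join that node, by an edge labelled $v$, to the unique node of the copy containing $v$. The result is a conflict tree for $\sigma^*$ with $a_0+d_0a_1$ nodes.

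(ii) Deleting a $v$-edge splits $T_*$ into a \emph{positive side} and a \emph{negative side}, named after the sign of $v$ at the respective end of the edge. We may join a copy of the positive side of one $v$-edge to a copy of the negative side of another, and obtain a conflict tree for $\sigma^*$. By minimality of $T_*$, all negative sides therefore have the same size. After possibly exchanging the signs, this size is $s\leq a_*/2$.

Take two distinct $v$-edges $e,e'$. Deleting both leaves three non-empty components $A,M,A'$, where $e$ joins $A$ to $M$ and $e'$ joins $M$ to $A'$. The negative side of $e$ is $A$ or $M\cup A'$, and that of $e'$ is $A'$ or $A\cup M$. The two negative sides have equal size, so neither strictly contains the other. Their sizes sum to at most $a_*$, so they are not $M\cup A'$ and $A\cup M$. Hence they are $A$ and $A'$.

Thus the $d_*$ negative sides are disjoint, and none of them contains an end of another $v$-edge. Each contains $v$ in exactly one node and is a conflict tree for $\sigma^1$. Removing all of them leaves a tree with $a_*-d_*s$ nodes in which $v$ occurs only positively. This is a conflict tree for $\sigma^0$, which proves the first two inequalities.

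Next, attach copies of one negative side to $T_0$, as in (i). This gives $a_*\leq a_0+d_0s\leq a_*+(d_0-d_*)s$, so $d_0\geq d_*$. Finally, if $d_1=0$, then $T_1$ would be a conflict tree for $\sigma^*$ with at most $s<a_*$ nodes, which is impossible.

(iii) The inequality is trivial if $a_*=\infty$, and follows from (ii) if $d_*\geq1$. In the remaining case $v$ does not occur in $T_*$, so $T_*$ is also a conflict tree for $\sigma^j$. If $d_j=0$, then either $a_j=\infty$ or $T_j$ is a conflict tree for $\sigma^*$. In both cases $a_*\leq a_j$.
\end{proof}

Put $g(\sigma)=1/a(\sigma)$, with $1/\infty=0$, and write $g_j=g(\sigma^j)$. The next inequality is the reason for this choice of weight.

\begin{lemma}[Three-point inequality]\label{lem:three}
For every triple and all $y_0,y_1\in\mathbb C$,
\begin{equation}\label{eq:three}
\bigl|(g_0-g_*)y_0+(g_1-g_*)y_1\bigr|^2+d_*g_*^2\,|y_0+y_1|^2
\leq d_0g_0^2|y_0|^2+d_1g_1^2|y_1|^2 .
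\end{equation}
\end{lemma}
\begin{proof}
The claim is symmetric in $0$ and $1$. We distinguish three cases according to $\min(d_0,d_1)$. Roman numerals refer to Lemma~\ref{lem:cut}.

\emph{Case 1: $d_0=0$.} Then $g_0=g_*$ by (iii) and $d_*=0$ by (ii). The left side equals $(g_1-g_*)^2|y_1|^2$. By (iii), this vanishes if $d_1=0$ and is at most $g_1^2|y_1|^2$ otherwise.

In the other cases $a_0$ and $a_1$ are finite. With $z_j=g_jy_j$ and $t_j=a_j/a_*\in[0,1]$, the claim reads
\begin{equation}\label{eq:scaled}
|(1-t_0)z_0+(1-t_1)z_1|^2+d_*|t_0z_0+t_1z_1|^2\leq d_0|z_0|^2+d_1|z_1|^2 .
\end{equation}

\emph{Case 2: $d_1=1\leq d_0$.} We claim that
\begin{equation}
a_0+d_*a_1\leq a_*\leq a_0+d_0a_1 .
\end{equation}
The upper bound is (i). The lower bound is (iii) if $d_*=0$. If $d_*\geq1$ and Eq.~\eqref{eq:cut} holds as written, it is immediate. If Eq.~\eqref{eq:cut} holds with $0$ and $1$ exchanged, then $d_*\leq d_1=1$, and again $a_0+d_*a_1=a_0+a_1\leq a_*$.

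Hence $\lambda=(a_*-a_0)/a_1$ lies in $[d_*,d_0]$. With $t=t_1$ we have $1-t_0=\lambda t$. Expanding the squares verifies the identity
\begin{align}
&\lambda|z_0|^2+|z_1|^2-|\lambda tz_0+(1-t)z_1|^2-\lambda|(1-\lambda t)z_0+tz_1|^2\nonumber\\
&\qquad=t\,(2-t-\lambda t)\,|\lambda z_0-z_1|^2 .
\end{align}
The right side is non-negative, because $t$ and $\lambda t$ lie in $[0,1]$. Since $d_*\leq\lambda\leq d_0$, this implies Eq.~\eqref{eq:scaled}.

\emph{Case 3: $d_0,d_1\geq2$.} The first term of Eq.~\eqref{eq:scaled} is at most $2(1-t_0)|z_0|^2+2(1-t_1)|z_1|^2$. This suffices if $d_*=0$. Otherwise we may assume Eq.~\eqref{eq:cut}, which gives $t_0+d_*t_1\leq1$. By the Cauchy--Schwarz inequality,
\begin{equation}
d_*|t_0z_0+t_1z_1|^2\leq(t_0+d_*t_1)\bigl(d_*t_0|z_0|^2+t_1|z_1|^2\bigr)\leq d_*t_0|z_0|^2+t_1|z_1|^2 .
\end{equation}
The total coefficient of $|z_0|^2$ is then $2(1-t_0)+d_*t_0\leq d_0$. That of $|z_1|^2$ is $2-t_1\leq d_1$.
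\end{proof}

\subsection{An auxiliary Hamiltonian}\label{sec:aux}
Define the positive semidefinite operator
\begin{equation}
K=\sum_\sigma g(\sigma)\proj{e_\sigma},
\end{equation}
so that $\braket{\psi|K|\psi}=\E_\psi[g]$. This operator is non-local and is used only in the proof.

\begin{proposition}[Gap of the auxiliary Hamiltonian]\label{prop:K}
If the angles have margin $\epsilon$, then $K^2\geq\epsilon K$. Moreover, $\E_\psi[g]\geq\epsilon$ for every unit vector $\ket\psi\perp\ker H$.
\end{proposition}
\begin{proof}
Let $V:(\mathbb C^2)^{\otimes n}\to(\mathbb C^3)^{\otimes n}$ send $\ket\psi$ to the vector with entries $\psi(\sigma)$. Let $G$ be multiplication by $g$, so that $K=V^\dagger GV$. By Eq.~\eqref{eq:povm}, $V$ is a tensor product of isometries. The range of the factor at $v$ is the orthogonal complement of the unit vector $(\sqrt{\xi_v},\sqrt{\xi_v},-\sqrt{\rho_v})$. Let $W_v$ project site $v$ onto this vector. The $W_v$ are commuting projectors, so
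\begin{equation}
VV^\dagger=\prod_v(\Id-W_v)\geq\Id-\sum_vW_v .
\end{equation}
For a unit vector $\ket\psi$ it follows that
\begin{equation}\label{eq:ES}
\braket{\psi|K^2|\psi}\geq\E_\psi[g^2]-\sum_v\norm{W_vGV\psi}^2 .
\end{equation}
The quantity $\norm{W_vGV\psi}^2$ is a sum over the triples at $v$. By Eq.~\eqref{eq:triple} and Lemma~\ref{lem:three}, one triple contributes
\begin{align}
\bigl|\sqrt{\xi_v}(g_0\psi_0+g_1\psi_1)-\sqrt{\rho_v}\,g_*\psi_*\bigr|^2
&=\xi_v\bigl|(g_0-g_*)\psi_0+(g_1-g_*)\psi_1\bigr|^2\nonumber\\
&\leq\xi_vd_0g_0^2|\psi_0|^2+\xi_vd_1g_1^2|\psi_1|^2-\rho_vd_*g_*^2|\psi_*|^2 .
\end{align}
Each $\sigma$ belongs to exactly one triple at each $v$. Summing over all triples and applying Lemma~\ref{lem:count} gives
\begin{equation}
\sum_v\norm{W_vGV\psi}^2
\leq\E_\psi\Bigl[g^2\Bigl(\sum_{v\text{ fixed}}\xi_vd_v-\sum_{v\text{ open}}\rho_vd_v\Bigr)\Bigr]
\leq\E_\psi[g^2]-\epsilon\,\E_\psi[g].
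\end{equation}
Together with Eq.~\eqref{eq:ES}, this proves $K^2\geq\epsilon K$. Thus every non-zero eigenvalue of $K$ is at least $\epsilon$.

The probability of violating a given clause is
\begin{equation}\label{eq:violate}
\Pr\nolimits_\psi[\sigma\text{ violates }c_i]=\braket{\psi|P_i|\psi}\prod_{v\in c_i}\frac{1+\rho_v}2 .
\end{equation}
Since $g=1$ on this event, $\ker K\subseteq\ker H$. A vector orthogonal to $\ker H$ is therefore orthogonal to $\ker K$, and the second claim follows.
\end{proof}

\subsection{Comparison with the clause checks}\label{sec:compare}
Let $h$ be a positive non-decreasing function on the positive integers, and put $L(a)=a\,h(a)$ and $1/L(\infty)=0$. Then $L$ is increasing and superadditive, that is, $L(a+b)\geq L(a)+L(b)$. For a tree $T$ with $a$ nodes, define
\begin{equation}
\Gamma(T)=\sum_{e\in T}\Gamma_e,\qquad \Gamma_e=\frac{L(a)}{L(a-s_e)+L(s_e)}-1 .
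\end{equation}
Because $s_e\leq a-s_e$, we have
\begin{equation}\label{eq:Gamma}
\Gamma_e\geq\frac{h(a)}{h(a-s_e)}-1\geq0 .
\end{equation}

\begin{lemma}[Comparison]\label{lem:compare}
Suppose that the angles have margin $0$ and that $\rho_v\geq\rho_0>0$ for all $v$. Suppose also that $\Gamma(T)\geq2/\rho_0$ for every conflict tree $T$ with at least two nodes. Then every unit vector $\ket\psi$ satisfies
\begin{equation}
\braket{\psi|H|\psi}\geq\frac{h(1)}2\,\E_\psi\Bigl[\frac1{L(a)}\Bigr].
\end{equation}
\end{lemma}
\begin{proof}
Consider a triple at $v$ with $d_*\geq1$, oriented as in Eq.~\eqref{eq:cut}. Superadditivity gives
\begin{equation}
\frac{L(a_0)}{d_0}+\frac{L(a_1)}{d_1}\leq\frac{L(a_*-d_*s)+d_*L(s)}{d_*}\leq\frac{L(a_*-s)+L(s)}{d_*}.
\end{equation}
Apply the Cauchy--Schwarz inequality to Eq.~\eqref{eq:triple}, with weights $L(a_0)/d_0$ and $L(a_1)/d_1$. This yields
\begin{equation}
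\sum_{e\in T_*\text{ labelled }v}\frac{\rho_v|\psi_*|^2}{L(a_*-s_e)+L(s_e)}
\leq\frac{\xi_vd_0|\psi_0|^2}{L(a_0)}+\frac{\xi_vd_1|\psi_1|^2}{L(a_1)} .
\end{equation}
The inequality also holds when $d_*=0$, since the left side is then empty. Sum it over all $v$ and all triples. Write $\rho_e$ for the parameter of the variable on the edge $e$. Using Lemma~\ref{lem:count} in the second step, we obtain
\begin{equation}
\E_\psi\Bigl[\frac{\sum_{e}\rho_e(1+\Gamma_e)}{L(a)}\Bigr]
\leq\E_\psi\Bigl[\frac{\sum_{v\text{ fixed}}\xi_vd_v}{L(a)}\Bigr]
\leq\E_\psi\Bigl[\frac{1+\sum_{e}\rho_e}{L(a)}\Bigr],
\end{equation}
where $e$ runs over the edges of $T(\sigma)$. Hence $\E_\psi[(\sum_e\rho_e\Gamma_e-1)/L(a)]\leq0$. The numerator equals $-1$ if $a=1$ and is at least $1$ if $2\leq a<\infty$. Therefore
\begin{equation}
\E_\psi[1/L(a)]\leq2\Pr\nolimits_\psi[a=1]/h(1).
\end{equation}
Finally, $\Pr_\psi[a=1]\leq\braket{\psi|H|\psi}$ by Eq.~\eqref{eq:violate} and the union bound.
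\end{proof}

\subsection{Lower bounds on the spectral gap}

\begin{proposition}[A positive margin implies a gap]\label{prop:gap}
Suppose that the angles have margin $\epsilon>0$ and that $\rho_v\geq\rho_0>0$ for all $v$. Then
\begin{equation}
\Delta(H)\geq\tfrac12\,\epsilon^{1+2/\rho_0}.
\end{equation}
If $\phi$ is a $k$-CNF with $k\geq2$, then also $\Delta(H)\geq\kappa(k,\rho_0)\,\epsilon$, where $\kappa(k,\rho_0)>0$ depends only on $k$ and $\rho_0$.
\end{proposition}
\begin{proof}
Take $h(a)=a^\alpha$ with $\alpha=2/\rho_0$. By Eq.~\eqref{eq:Gamma} and Bernoulli's inequality,
\begin{equation}
\Gamma_e\geq\Bigl(\frac a{a-1}\Bigr)^\alpha-1\geq\frac\alpha{a-1}.
\end{equation}
There are $a-1$ edges, so Lemma~\ref{lem:compare} applies. For a unit vector $\ket\psi\perp\ker H$, Jensen's inequality and Proposition~\ref{prop:K} give
\begin{equation}\label{eq:jensen}
\braket{\psi|H|\psi}\geq\tfrac12\E_\psi[g^{1+\alpha}]\geq\tfrac12\bigl(\E_\psi[g]\bigr)^{1+\alpha}\geq\tfrac12\epsilon^{1+\alpha}.
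\end{equation}
The conflict trees of a $k$-CNF have maximum degree at most $k$. For such trees, Appendix~\ref{app} constructs a function $h\leq1$ that satisfies the hypothesis of Lemma~\ref{lem:compare} and depends only on $k$ and $\rho_0$. For this function $1/L(a)\geq g$, and the second claim follows with $\kappa=h(1)/2$.
\end{proof}

To reach the critical angle and pass it, we compare different angles. The following lemma extends the conditioning argument behind the gap bound of Ref.~\cite{BZF}.

\begin{lemma}[Changing the angles]\label{lem:angles}
Let $H$ and $H'$ encode the same formula with parameters $\rho_v\leq\rho'_v$. Then
\begin{equation}
\Delta(H)\geq\Delta(H')\prod_v\frac{\rho_v}{\rho'_v}.
\end{equation}
In particular, if $\phi$ is a $k$-CNF with $k\geq2$, the angles have margin $0$, and all $\rho_v\geq\rho_0>0$, then
\begin{equation}\label{eq:marginzero}
\Delta(H)\geq e^{-1/\rho_0}\kappa(k,\rho_0)/n .
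\end{equation}
\end{lemma}
\begin{proof}
Let $D=\bigotimes_vD_v$ with $D_v=\proj++\sqrt{\rho'_v/\rho_v}\,\proj-$. This operator maps each $\ket{\Theta_x}$ to a multiple of its primed version. Hence it maps $\ker H$ onto $\ker H'$. Since $\norm{D^{-1}}\leq1$, we have $\operatorname{dist}(\psi,\ker H)\leq\operatorname{dist}(D\psi,\ker H')$ for every $\ket\psi$. On a single qubit,
\begin{equation}
D_v^2\leq\frac{\rho_v'}{\rho_v}\Id,\qquad
D_v\proj{u'_j}D_v=\frac{\rho'_v}{\rho_v}\,\frac{1+\rho_v}{1+\rho'_v}\proj{u_j}\leq\frac{\rho'_v}{\rho_v}\proj{u_j}.
\end{equation}
Thus $DH'D\leq\Lambda H$ with $\Lambda=\prod_v\rho'_v/\rho_v$. It follows that
$\Lambda\braket{\psi|H|\psi}\geq\Delta(H')\operatorname{dist}(\psi,\ker H)^2$, which is the first claim.

For the second claim, take $\xi'_v=(1-1/n)\xi_v$. These angles have margin $1/n$, and $1\leq\rho'_v/\rho_v\leq1+1/(n\rho_0)$. Hence $\Lambda\leq e^{1/\rho_0}$, and Proposition~\ref{prop:gap} applied to $H'$ completes the proof.
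\end{proof}

\begin{theorem}[Worst-case spectral gap]\label{thm:gap}
For every $k\geq3$ there is a constant $\kappa_k>0$ such that the following holds for every $k$-CNF on $n$ variables with common angle $\theta$.
\begin{enumerate}
\item[(a)] If $\theta_k<\theta\leq\pi/2$, then $\Delta(H)\geq\max\{\epsilon^7/2,\ \kappa_k\epsilon\}$, with $\epsilon$ as in Eq.~\eqref{eq:eps}.
\item[(b)] For every $0<\theta\leq\pi/2$,
\begin{equation}\label{eq:beta}
\Delta(H)\geq\frac{\kappa_k}{e^3\,n}\,\beta^{-n},\qquad
\beta=\beta(\theta,k)=\max\Bigl\{1,\ \Bigl(1-\frac2k\Bigr)\cot^2\frac\theta2\Bigr\}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Set $\kappa_k=\kappa(k,1/3)$. The condition $\theta\geq\theta_k$ is equivalent to $\rho\geq1-2/k$, and so implies $\rho\geq1/3$. Part (a) is therefore Proposition~\ref{prop:gap}. For $\theta\geq\theta_k$, part (b) is Eq.~\eqref{eq:marginzero}. For $\theta<\theta_k$, compare with $\rho'=1-2/k$ by Lemma~\ref{lem:angles}.
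\end{proof}

\subsection{Overall time complexity}
The passage from a gap to a runtime follows Ref.~\cite{SKNE}. We include the proof because our readout differs and because we also use a second initial state.

\begin{lemma}[From gap to runtime]\label{lem:runtime}
Let $\phi$ be satisfiable and $0<\delta\leq1/2$. Suppose that for every satisfiable formula obtained from $\phi$ by substituting values, including $\phi$ itself, we can efficiently find numbers $\Delta_0\in(0,1]$ and $p\geq2^{-n}$, and a polynomial-size circuit for an initial state $\ket{\psi_0}$, such that
\begin{equation}
\Delta(H)\geq\Delta_0,\qquad\norm{\Pi\psi_0}^2\geq p,\qquad\Delta_0^{-1}p^{-1/q}\leq M .
\end{equation}
Then the solver finds a solution with probability at least $1-\delta$ in time $\poly(n,m,1/\rho)\,M\ln(1/\delta)$.
\end{lemma}
\begin{proof}
One passed cycle applies $C=(\Id-P_m)\cdots(\Id-P_1)$. This operator fixes $\ker H$ pointwise and preserves its orthogonal complement. We first recall a simple form of the detectability lemma~\cite{AAV}. Let $\chi_0\perp\ker H$ and $\chi_i=(\Id-P_i)\chi_{i-1}$, and put
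\begin{equation}
S=\sum_{i=1}^m\norm{\chi_i-\chi_{i-1}}^2=\norm{\chi_0}^2-\norm{\chi_m}^2 .
\end{equation}
Then $\norm{P_i\chi_m}^2=\norm{P_i(\chi_m-\chi_i)}^2\leq mS$. Summing over $i$ gives $\Delta_0\norm{\chi_m}^2\leq m^2S$. Hence
\begin{equation}
\norm{C(\Id-\Pi)}\leq(1+\Delta_0/m^2)^{-1/2}\leq e^{-\Delta_0/(4m^2)} .
\end{equation}

Use $R=\lceil\rho^{-1}\ln(4n)\rceil$ rounds, and put $\eta=1/(8R)$. In each round take $r=\lceil4m^2\Delta_0^{-1}\ln(1/(\eta\sqrt p))\rceil$ cycles. The component of $C^r\ket{\psi_0}$ in $\ker H$ has norm at least $\sqrt p$, and the orthogonal component has norm at most $\eta\sqrt p$. So all checks pass with probability at least $p$, and the state conditioned on this event is within trace distance $\eta$ of a state in $\ker H$. Restarts ($q=1$) or amplitude amplification ($q=2$)~\cite{BHMT} produce the conditioned state with $\mathcal O(mr\,p^{-1/q}\ln(1/\eta))$ checks, except with probability $\eta$. A run is abandoned if it exceeds its time budget or produces an empty clause.

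Measuring a state in $\ker H$ always gives a partial assignment that extends to a solution, because $\braket{e_j|\Theta_{1-j}}=0$. The probability that some round fails to prepare its state or destroys satisfiability is therefore at most $2\eta R=1/4$. In any state, a given variable stays open with probability at most $\braket{e_*|e_*}=1-\rho$. So the probability that some variable stays open through $R$ rounds is at most $n(1-\rho)^R\leq1/4$. One run thus succeeds with probability at least $1/2$. Its output can be verified, so $\lceil\log_2(1/\delta)\rceil$ runs suffice.
\end{proof}

\begin{theorem}[Overall time complexity]\label{thm:runtime}
Fix $k\geq3$ and $q\in\{1,2\}$, and let $0<\delta\leq1/2$. On every satisfiable $k$-CNF with $n$ variables, the solver finds a solution with probability at least $1-\delta$ within the following times.
\begin{enumerate}
\item[(a)] With initial state $\ket+^{\otimes n}$ and any fixed angle $\theta\in(0,\pi/2]$, the time is
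\begin{equation}
\poly(n)\ln(1/\delta)\,\beta^n\Bigl(\frac2{1+\cos\theta}\Bigr)^{n/q},
\end{equation}
with $\beta$ as in Eq.~\eqref{eq:beta}. In particular, $\beta=1$ for $\theta\geq\theta_k$, and at $\theta=\theta_k$ the time is
\begin{equation}
\poly(n)\ln(1/\delta)\,(2-2/k)^{n/q}.
\end{equation}
\item[(b)] There is a fixed $\rho<1-2/k$ for which the time is $\poly(n)\ln(1/\delta)(1+\rho)^{n/q}$, provided that each round starts from a suitable, efficiently computable product of states on at most $k$ qubits each. For $k=3$, one may take $1+\rho=1.3328$ if $q=1$, and $1+\rho=1.3331$ if $q=2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Every encoded assignment has squared overlap $(1+\rho)^{-n}$ with $\ket+^{\otimes n}$, and $1+\rho=2/(1+\cos\theta)$. Substituting values into a $k$-CNF gives a $k$-CNF on fewer variables. Apply Lemma~\ref{lem:runtime} with $p=(1+\rho)^{-n}$ and the gap bound of Theorem~\ref{thm:gap}(b).

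(b) Put $\rho'=k-2-(k-1)\rho$ and $\zeta=1-(\rho/(1+\rho))^k$. Choose $0<\rho<1-2/k$ such that
\begin{equation}\label{eq:choice}
\rho'\leq1,\qquad(\rho'/\rho)^{kq}\,\zeta\leq1 .
\end{equation}
This is possible by continuity, since at $\rho=1-2/k$ we have $\rho'=\rho$ and both inequalities are strict. Note that $\rho'>\rho$, and that $\xi'=(1-\rho')/2$ equals $1-(k-1)\xi$.

In the current formula, greedily choose a maximal family of clauses that have exactly $k$ literals and pairwise disjoint sets of variables. Let $\nu$ be its size and $U$ the set of its $k\nu$ variables. For the analysis only, give the variables in $U$ the parameter $\rho'$ and all others the parameter $\rho$. Every clause with $k$ literals meets $U$, so its sum in Eq.~\eqref{eq:margin} is at most $\xi'+(k-1)\xi=1$. For a shorter clause the sum is at most $(k-1)\xi=1-\xi'\leq1$. These angles thus have margin $0$. The two parts of Lemma~\ref{lem:angles} show that the Hamiltonian with common parameter $\rho$ has gap at least
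\begin{equation}
\Delta_0=e^{-1/\rho}\kappa(k,\rho)\,n^{-1}(\rho/\rho')^{k\nu}.
\end{equation}

Let $\ket{\psi_0}$ be the state $\ket+^{\otimes n}$ conditioned on passing the $\nu$ chosen checks. It is a product over blocks of at most $k$ qubits and can be prepared directly. The conditioning event has probability $\zeta^\nu$, and the checks leave the component in $\ker H$ unchanged. We may therefore take $p=(1+\rho)^{-n}\zeta^{-\nu}$. By Eq.~\eqref{eq:choice},
\begin{equation}
\Delta_0^{-1}p^{-1/q}=\mathcal O(n)\bigl[(\rho'/\rho)^{kq}\zeta\bigr]^{\nu/q}(1+\rho)^{n/q}=\mathcal O\bigl(n(1+\rho)^{n/q}\bigr),
\end{equation}
and Lemma~\ref{lem:runtime} applies.

For $k=3$, both stated values of $\rho$ give $\zeta<0.9845$. At $\rho=0.3328$ we have $(\rho'/\rho)^3<1.0145$, and at $\rho=0.3331$ we have $(\rho'/\rho)^6<1.0127$. So Eq.~\eqref{eq:choice} holds in both cases.
\end{proof}

\section{Analysis of two restricted input classes}

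\subsection{2-SAT}
When clauses have at most two literals, every angle has positive margin. We can then let the angle tend to zero as $n$ grows.

\begin{theorem}[2-SAT]\label{thm:2sat}
For every $2$-CNF and every common angle $\theta\in(0,\pi/2]$,
\begin{equation}
\Delta(H)\geq\tfrac12\,\rho^{\,1+\log_{3/2}(1+2/\rho)} .
\end{equation}
With $\tan^2(\theta/2)=1/n$ and initial state $\ket+^{\otimes n}$, the plain solver finds a solution of any satisfiable $2$-CNF with probability at least $1-\delta$ in time $n^{\mathcal O(\log n)}\ln(1/\delta)$, for $0<\delta\leq1/2$.
\end{theorem}
\begin{proof}
The margin is $1-2\xi=\rho$, and every conflict tree is a path. A middle edge $e$ of a path with $a\geq2$ nodes satisfies $a-s_e=\lceil a/2\rceil\leq2a/3$. Take $h(a)=a^\alpha$ with $\alpha=\log_{3/2}(1+2/\rho)$. By Eq.~\eqref{eq:Gamma}, $\Gamma(T)\geq\Gamma_e\geq(3/2)^\alpha-1=2/\rho$. The gap bound now follows as in Eq.~\eqref{eq:jensen}. For $\rho=1/n$ it is $n^{-\mathcal O(\log n)}$, while $p=(1+1/n)^{-n}\geq1/e$. Lemma~\ref{lem:runtime} gives the runtime.
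\end{proof}

\subsection{Parity formulas and sharpness of the threshold}
Let $\mathcal G$ be a connected simple $k$-regular graph on $N$ vertices, with a distinguished vertex $w_0$. Its \emph{parity formula} has one variable per edge, so $n=kN/2$. For every vertex $w\neq w_0$, it has $2^{k-1}$ clauses that exclude the odd assignments to the $k$ edges at $w$. The all-zero assignment satisfies this $k$-CNF.

For a set $A$ of vertices, let $\partial A$ be the set of edges with exactly one end in $A$. The distribution $\mu(A)\propto\rho^{|\partial A|}$ is the zero-field Ising model on $\mathcal G$. Its coupling $J$ satisfies $e^{-2J}=\rho$, that is, $\tanh J=\cos\theta$. Let $\E_w$ denote conditional expectation under $\mu$ given $A\setminus\{w\}$. For real functions $f$, define
\begin{equation}
\mathcal E(f)=\sum_w\E_\mu\bigl[(f-\E_wf)^2\bigr],\qquad
\gamma=\min_{f\text{ non-constant}}\frac{\mathcal E(f)}{\Var_\mu f}.
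\end{equation}
Then $\gamma/N$ is the spectral gap of the discrete-time Glauber dynamics.

\begin{lemma}[Trial states]\label{lem:ising}
If $\gamma\leq\rho^k/8$, then the parity formula satisfies $\Delta(H)\leq2^{k+2}\rho^{-k}\gamma$.
\end{lemma}
\begin{proof}
Let $\Omega=\{A:w_0\notin A\}$. For an edge set $S$, let $\ket S$ be the product state with $\ket-$ on $S$ and $\ket+$ elsewhere. Since $\mathcal G$ is connected, the states $\ket{\partial A}$ with $A\in\Omega$ are orthonormal. For any $f$, put
\begin{equation}
\ket{\psi_f}=\sum_{A\in\Omega}\sqrt{\mu(A)}\,f(A)\ket{\partial A}.
\end{equation}

Consider a clause $c_i$ that excludes the odd pattern $j$ on the set $E_w$ of edges at $w\neq w_0$. Contracting $\sqrt{\mu(A)}\ket{\partial A}$ with $\bigotimes_{v\in E_w}\bra{u_{j_v}}$ gives, up to a factor independent of $A$,
\begin{equation}
(-1)^{\sum_{v\in E_w\cap\partial A}j_v}\;\rho^{|\partial A\setminus E_w|/2}\ket{\partial A\setminus E_w}.
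\end{equation}
Adding $w$ to $A$, or removing it, only reverses the sign of this vector. Hence $P_i$ annihilates $\ket{\psi_{\E_wf}}$, and $\norm{P_i\psi_f}^2\leq\E_\mu[(f-\E_wf)^2]$. Summing over the clauses gives $\braket{\psi_f|H|\psi_f}\leq2^{k-1}\mathcal E(f)$.

Now let $f$ attain $\gamma$, and add a constant so that $\sum_{A\in\Omega}\mu(A)f(A)=0$. A solution $x$ has even parity on $\partial A$ for every $A\in\Omega$. Thus $\braket{\Theta_x|\partial A}$ is proportional to $\sqrt{\mu(A)}$, and $\ket{\psi_f}\perp\ker H$. Therefore
\begin{equation}\label{eq:trial}
\sum_{A\in\Omega}\mu(A)f(A)^2\leq2^{k-1}\mathcal E(f)/\Delta(H).
\end{equation}

For $A\in\Omega$ and $A'=A\cup\{w_0\}$ we have $\mu(A')\leq\rho^{-k}\mu(A)$. This pair contributes
\begin{equation}
\frac{\mu(A)\mu(A')}{\mu(A)+\mu(A')}\bigl(f(A')-f(A)\bigr)^2\geq\frac{\rho^k}2\mu(A')\bigl(f(A')-f(A)\bigr)^2
\end{equation}
to the term $w=w_0$ of $\mathcal E(f)$. Using $f(A')^2\leq2f(A)^2+2(f(A')-f(A))^2$, we obtain
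\begin{equation}
\Var_\mu f\leq\E_\mu[f^2]\leq4\rho^{-k}\Bigl(\mathcal E(f)+\sum_{A\in\Omega}\mu(A)f(A)^2\Bigr).
\end{equation}
With Eq.~\eqref{eq:trial}, this gives $\rho^k/(4\gamma)\leq1+2^{k-1}/\Delta(H)$. The hypothesis says that $1\leq\rho^k/(8\gamma)$, and the claim follows.
\end{proof}

We use the following known result. See Ref.~\cite{CHK}, Theorem~1.4(ia) together with Proposition~1.3(ii), numbered as in the arXiv version.

\begin{proposition}[Slow mixing~\cite{GM,CHK}]\label{prop:slow}
Let $k\geq3$ and $(k-1)\tanh J>1$. There are $c>0$ and an infinite sequence of sizes $N$ along which, with probability tending to one, the zero-field Ising Glauber dynamics on a uniformly random $k$-regular graph has mixing time at least $e^{cN}$.
\end{proposition}

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix $k\geq3$.
\begin{enumerate}
\item[(a)] For $\theta_k\leq\theta\leq\pi/2$, the infimum of $\Delta(H)$ over all satisfiable $k$-CNFs is at most $C_k\epsilon$. Here $\epsilon$ is given by Eq.~\eqref{eq:eps} and $C_k$ depends only on $k$.
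\item[(b)] For every $0<\theta<\theta_k$, there is $c'>0$ such that, for infinitely many $n$, some satisfiable $k$-CNF on $n$ variables has $\Delta(H)\leq e^{-c'n}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\tau_w=\pm1$ be the spin at $w$, and take $f=\sum_w\tau_w$. Then $\mathcal E(f)\leq N$. By Griffiths' inequality~\cite{Griffiths}, deleting edges cannot increase a spin correlation. Keeping only a shortest path gives $\E_\mu[\tau_w\tau_{w'}]\geq(\cos\theta)^{\operatorname{dist}(w,w')}$. Connected $k$-regular graphs of arbitrarily large girth exist~\cite{ErdosSachs}. Along a sequence with girth tending to infinity,
\begin{equation}
\liminf\frac{\Var_\mu f}N\geq1+\sum_{\ell\geq1}k(k-1)^{\ell-1}\cos^\ell\theta=\frac1\epsilon,
\end{equation}
where the sum diverges if $\epsilon=0$. Hence $\limsup\gamma\leq\epsilon$. Recall that $\rho\geq1/3$. If $\epsilon<3^{-k}/8$, Lemma~\ref{lem:ising} bounds the infimum by $2^{k+2}3^k\epsilon$. Otherwise a single clause has gap $1\leq8\cdot3^k\epsilon$.

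(b) Here $(k-1)\tanh J=(k-1)\cos\theta>1$, so Proposition~\ref{prop:slow} applies. Random $k$-regular graphs are connected with probability tending to one. The standard spectral bound on the mixing time is $(N/\gamma)\ln(4/\min_A\mu(A))=\mathcal O(N^2/\gamma)$. Thus infinitely many connected $k$-regular graphs have $\gamma=\mathcal O(N^2e^{-cN})$. Apply Lemma~\ref{lem:ising} to their parity formulas.
\end{proof}

\section{Open questions and comments}

\subsection{The exponent below the critical angle}
Theorems~\ref{thm:gap} and~\ref{thm:sharp} show that the optimal base in a bound $\Delta\geq\beta^{-n}/\poly(n)$ equals one exactly when $\theta\geq\theta_k$. We have not determined its value for $\theta<\theta_k$, so this part of the open problem of Ref.~\cite{SKNE} remains. Our bound on $\ln\beta$ grows linearly in $\theta_k-\theta$. A quadratic bound would move the best angle below $\theta_k$ even for the standard initial state. For $3$-SAT, the factor $2/(1+\cos\theta)$ falls below the PPSZ base near $\cos\theta=0.53$, which is close to the threshold $1/2$.

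\subsection{Other restart rules and angle schedules}
Our analysis keeps the global restart and a fixed angle. We do not know whether local resampling or an evolving angle improves the exponent in Theorem~\ref{thm:runtime}, or whether either gives polynomial time for $2$-SAT. Proposition~\ref{prop:gap} allows a different angle for each variable, which may help on formulas with uneven structure.

\section{Conclusions}
For fixed $k\geq3$, the rotated $k$-SAT Hamiltonians are uniformly gapped exactly when $\cos\theta<1/(k-1)$. The proof measures the state by unambiguous discrimination and weights each outcome by the inverse size of its smallest conflict tree. At the critical angle the gap is still at least inverse-polynomial, and the solver attains Sch\"oning's bound on every satisfiable instance. The non-orthogonal encoding therefore gives an exponential worst-case saving over the orthogonal one, and this saving combines with amplitude amplification.

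\appendix
\section{A bounded weight function}\label{app}
This appendix supplies the function used for the linear bound in Proposition~\ref{prop:gap}. The constants are not optimized.

\begin{lemma}
Let $k\geq2$ and $0<\rho_0\leq1$. Put
\begin{equation}
\alpha=6/\rho_0,\qquad\ell=\lceil16/\rho_0\rceil,\qquad B=k^\ell,\qquad h(a)=\Bigl(\frac a{a+B}\Bigr)^\alpha .
\end{equation}
Then $\Gamma(T)\geq2/\rho_0$ for every tree $T$ with $a\geq2$ nodes and maximum degree at most $k$.
\end{lemma}
\begin{proof}
Suppose first that $a\leq2B$. By Eq.~\eqref{eq:Gamma} and Bernoulli's inequality,
\begin{equation}
\Gamma_e\geq\frac{h(a)}{h(a-1)}-1=\Bigl(1+\frac B{(a-1)(a+B)}\Bigr)^\alpha-1\geq\frac\alpha{3(a-1)} .
\end{equation}
Summing over the $a-1$ edges gives $\Gamma(T)\geq\alpha/3=2/\rho_0$.

Now let $a>2B$, and write $s=s_e\leq a/2$. We use, in turn, $1/x-1\geq1-x$, the monotonicity of $h$, and $\alpha\geq1$:
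\begin{equation}
\Gamma_e\geq1-\frac{L(a-s)+L(s)}{L(a)}\geq\frac sa\Bigl(1-\frac{h(s)}{h(a)}\Bigr)
\geq\frac sa\cdot\frac{B(a-s)}{a(s+B)}\geq\frac{\min(s,B)}{4a}.
\end{equation}
Root $T$ at a centroid, so that $s_e$ is the number of nodes below $e$. Count the pairs $(e,x)$ in which $e$ is among the first $\ell$ edges on the path from the node $x$ to the root. By the degree bound, an edge $e$ belongs to at most $\min(s_e,B)$ pairs. At most $B$ nodes have depth less than $\ell$, and every other node belongs to exactly $\ell$ pairs. Hence
\begin{equation}
\sum_e\min(s_e,B)\geq\ell(a-B)\geq\ell a/2,
\end{equation}
and $\Gamma(T)\geq\ell/8\geq2/\rho_0$.
\end{proof}

\end{document}
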